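# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR POLAK'S DESIGN CENTERING, TOLERANCING AND TUNING ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polak's convergence theorem asserts that each accumulation point of his master algorithm is feasible and stationary for some choice of one tuning per tolerance value. We show that this is false as printed, and give a short, direct proof of a corrected theorem. There are two corrections, and examples show that neither can be omitted. The computed tunings must be bounded, as the original proof tacitly assumes, and a tolerance value must be allowed several tunings in the limit. For bounded tunings, we recover the printed conclusion when the tolerance set is finite, and for every problem after an idle tolerance parameter is adjoined.

## 1. Introduction

A manufactured device differs from its nominal design $x$ by an error $\varepsilon\in E$, which can be partly offset by a tuning $\tau\in T$ chosen afterwards. All devices can be made to meet the specifications $\zeta^k\le0$, $k\in K$, exactly when

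$$\max_{\varepsilon\in E}\ \min_{\tau\in T}\ \max_{k\in K}\ \zeta^k(x,\varepsilon,\tau)\le 0. \tag{1}$$

In [2], such constraints were handled by nondifferentiable optimization. Polak [1] obtained smooth subproblems by sampling $E$ and giving each sample its own tuning variable. His main result, Theorem 5 of [1], asserts that the resulting algorithm has only feasible, stationary accumulation points. His argument starts from a feasibility proposition for a simpler algorithm. It then extends each finite list of tunings to all of $E$ by exact minimization, compares two optimality functions, and takes a limit separately at each $\varepsilon$.

The last step fails, because samples with different tunings can merge. In fact, **Theorem 5 of [1] is false as printed**, even for polynomial data and bounded tunings. In this paper we prove it for bounded tunings, with the same algorithm and the same formula for the optimality function, but with several tunings allowed at one $\varepsilon$. The proof uses one compactness observation twice. Stationarity is checked one direction at a time, so only a single constraint has to be followed to the limit. We need no extension of the computed tunings, no continuity of the optimality function, and no multipliers.

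The feasibility half adapts the classical outer approximations argument of Blankenship and Falk [3] (see also [5, Lemma 3.2]), with the dropping rule of Gonzaga and Polak [4]. For semi-infinite programs without tuning, limits of stationary points are treated through bounded multipliers by Seidel and Küfer [5] and by Bigi and Tomassini [6]. The latter also use the set of limit points of the sampled constraints, as we do. Tits [7] reported an erroneous result in the literature on the present problem and proposed a new subalgorithm. We have seen only his abstract, and cannot exclude an overlap with our examples.

Section 2 fixes the notation, Section 3 contains the proof, and Section 4 gives the counterexamples. The Appendix, which the proof does not use, bounds the number of extra tunings. No result of [1] is assumed.

## 2. The Problem and Its Outer Approximations

As in [1], we consider

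$$P:\quad \min_{x\in\mathbb R^n}\{f^0(x)\mid f(x)\le0,\ \max_{\omega\in\Omega}\phi(x,\omega)\le0,\ \max_{\varepsilon\in E}\chi(x,\varepsilon)\le0\},$$

where

$$\chi(x,\varepsilon)\triangleq\min_{\tau\in T}\max_{k\in K}\zeta^k(x,\varepsilon,\tau),\qquad T\triangleq\{\tau\in\mathbb R^{n_\tau}\mid g^s(\tau)\le0,\ s\in S\}.$$

The sets $K,S$ are finite, and $\Omega,E,T$ are nonempty compact subsets of Euclidean spaces. The functions $f^0,f,\phi,\zeta^k,g^s$ are continuously differentiable.

By a *constraint* $a$ we mean the symbol $*$, a point $\omega\in\Omega$, or a pair $(\varepsilon,\tau)\in E\times\mathbb R^{n_\tau}$. We regard these three spaces as disjoint. The value $c(x,a)$ of the constraint is, respectively,

$$f(x),\qquad \phi(x,\omega),\qquad \max_{k,s}\{\zeta^k(x,\varepsilon,\tau),\,g^s(\tau)\}.$$

Its linearized value $q(x,a,h)$ in a direction $h\in\mathbb R^n$ is, respectively,

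$$f+\langle\nabla f,h\rangle,\qquad \phi+\langle\nabla_x\phi,h\rangle,$$

$$\min_{\|\eta\|_\infty\le1}\ \max_{k,s}\{\zeta^k+\langle\nabla_x\zeta^k,h\rangle+\langle\nabla_\tau\zeta^k,\eta\rangle,\ \ g^s+\langle\nabla g^s,\eta\rangle\},$$

with all functions evaluated at $(x,a)$. The functions $\chi$, $c$ and $q$ are continuous, since minimization or maximization over a fixed compact set preserves continuity.

A *table* is a bounded set $Y$ of pairs $(\varepsilon,\tau)$. It is a table *on* $E'$ if $E'$ is the set of its first coordinates. It is *single-valued* if no two of its pairs have the same first coordinate. For $W\subset\Omega$ and $A=\{*\}\cup W\cup Y$, let

$$\psi(x,W,Y)\triangleq\max\{0,\ \sup_{a\in A}c(x,a)\}, \tag{2}$$

$$\theta(x,W,Y)\triangleq\min_{\|h\|_\infty\le1}\max\{\langle\nabla f^0(x),h\rangle,\ \sup_{a\in A}q(x,a,h)\}-\psi(x,W,Y). \tag{3}$$

For single-valued tables these are the functions (28d), (28e) and (29b) of [1]. Indeed, each pair there has its own vector $\eta$, so the minimization in $\eta$ can be done pair by pair. Taking $h=0$ and $\eta=0$ shows that $\theta\le0$.

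## 3. The Algorithm and Its Convergence

We state Master Algorithm 3 of [1] through the tests that its inner solvers must pass. Neither our proof nor the argument in [1] uses any other property of those solvers.

**Master Algorithm [1]**

*Parameters:* $\alpha_i\searrow0$, and $\delta_{ij}$ with $\delta_{ij}=0$ for $i\le j$, $\delta_{ij}>0$ for $i>j$, $\delta_{ij}\nearrow\hat\delta_j$ as $i\to\infty$, and $\hat\delta_j\searrow0$.

*Data:* Finite sets $\Omega_0\subset\Omega$, $E_0\subset E$. Start with $i=0$.

*Step 1:* Find $x_i$ and a single-valued table $Y_i$ on $E_i$ with

$$\psi(x_i,\Omega_i,Y_i)\le\alpha_i,\qquad \theta(x_i,\Omega_i,Y_i)\ge-\alpha_i. \tag{4}$$

*Step 2:* Find $\omega_i\in\Omega$ and $\varepsilon_i\in E$, accurately enough that, as $i\to\infty$,

$$\max_\Omega\phi(x_i,\cdot)-\phi(x_i,\omega_i)\to0,\qquad \max_E\chi(x_i,\cdot)-\chi(x_i,\varepsilon_i)\to0. \tag{5}$$

*Step 3:* Form finite sets $\Omega_{i+1}\subset\Omega$ and $E_{i+1}\subset E$. For each $j\le i$, the first must contain $\omega_j$ if $\phi(x_j,\omega_j)>\delta_{ij}$, and the second must contain $\varepsilon_j$ if $\chi(x_j,\varepsilon_j)>\delta_{ij}$.

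*Step 4:* Increase $i$ by one and return to Step 1. □

Suppose that $x_i\to\hat x$ along an infinite index set $I$. Theorem 5 of [1] claims that some single-valued table $Y$ on $E$ satisfies

$$\psi(\hat x,\Omega,Y)=0,\qquad\theta(\hat x,\Omega,Y)=0. \tag{6}$$

We call this claim the *printed conclusion*. To state the corrected one, let

$$\hat Y\triangleq\{(\varepsilon,\tau)\in E\times T\mid\zeta^k(\hat x,\varepsilon,\tau)\le0,\ k\in K\}$$

be the table of all pairs feasible at $\hat x$. Let $Y_\infty$ be the set of all limits of sequences $a_i\in Y_i$, with $i$ running through an infinite subset of $I$.

**Theorem 1:** Suppose that $x_i\to\hat x$ along $I$ and that $\bigcup_{i\in I}Y_i$ is bounded. Then $\hat x$ is feasible for $P$, $Y_\infty\subset\hat Y$, and (6) holds whenever $Y_\infty\subset Y\subset\hat Y$. In particular, $\hat Y$ is a table on $E$ satisfying (6).

**Proof:** Let $A_i=\{*\}\cup\Omega_i\cup Y_i$. For $i\in I$ these sets lie in one compact set, and $c(x_i,\cdot)\le\alpha_i$ on $A_i$ by (4). Hence:

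> (C) Every sequence $a_i\in A_i$, indexed by an infinite subset of $I$, has an accumulation point, and each such point $a$ satisfies $c(\hat x,a)\le0$.

In particular, $f(\hat x)\le0$ and $Y_\infty\subset\hat Y$.

*Feasibility.* Choose an infinite $J\subset I$ along which $\varepsilon_j$ converges, say to $\hat\varepsilon$. By (5) and continuity, $\hat\varepsilon$ maximizes $\chi(\hat x,\cdot)$ over $E$. Suppose that $\chi(\hat x,\hat\varepsilon)>0$. Then $\chi(x_j,\varepsilon_j)>\hat\delta_j$ for all large $j\in J$. By Step 3, $\varepsilon_j$ therefore occurs in a pair of $Y_i$, where $i$ is the successor of $j$ in $J$. Applying (C) to these pairs gives a pair $(\hat\varepsilon,\hat\tau)\in\hat Y$. Thus $\chi(\hat x,\hat\varepsilon)\le0$, a contradiction.

The same argument, with $\phi$ in place of $\chi$ and (C) applied to the points $\omega_j\in\Omega_i$, gives $\max_\Omega\phi(\hat x,\cdot)\le0$. So $\hat x$ is feasible, $\hat Y$ is a table on $E$, and $\psi(\hat x,\Omega,Y)=0$ for every $Y\subset\hat Y$.

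*Stationarity.* Let $Y_\infty\subset Y\subset\hat Y$. Fix $h$ with $\|h\|_\infty\le1$ and $\langle\nabla f^0(\hat x),h\rangle<0$. For large $i\in I$ we have $\langle\nabla f^0(x_i),h\rangle<-\alpha_i$. Since $\psi\ge0$, (3) and (4) then give an $a_i\in A_i$ with

$$q(x_i,a_i,h)\ge-\alpha_i .$$

By (C), these constraints have an accumulation point $a\in\{*\}\cup\Omega\cup Y_\infty$, and $q(\hat x,a,h)\ge0$ by continuity. Thus the maximum in (3), taken at $(\hat x,\Omega,Y)$, is nonnegative for this $h$. It is also nonnegative when $\langle\nabla f^0(\hat x),h\rangle\ge0$. Hence $\theta(\hat x,\Omega,Y)\ge0$, and (6) follows. □

**Corollary 1:** Under the assumptions of Theorem 1, the printed conclusion holds in each of the following cases.

a) $Y_\infty$ is single-valued.

b) For some $\rho>0$ and all $i\in I$, distinct points of $E_i$ are at least $\rho$ apart. This includes every finite $E$.

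c) $E=E'\times[0,1]$, and the $\zeta^k$ do not depend on the last coordinate of $\varepsilon$.

**Proof:** a) Add to $Y_\infty$ one pair of $\hat Y$ for each $\varepsilon$ that does not yet occur.

b) Since $E$ is compact, the sizes of the $Y_i$, $i\in I$, are bounded. Shrink $I$ so that they have a common size and, after numbering, each of their pairs converges. The limits have distinct first coordinates, so a) applies.

c) For each $\varepsilon'\in E'$, the tunings feasible at $\hat x$ form a nonempty subset of $\mathbb R^{n_\tau}$. Choose a map $t\mapsto\tau_{(\varepsilon',t)}$ from $[0,1]$ onto this subset; no regularity is required. The resulting single-valued table gives the same suprema in (2) and (3) as $\hat Y$. □

Every problem can be put in the form c) by replacing $E$ with $E\times[0,1]$. The cost and the feasible designs are unchanged, and every run remains a run, with its samples placed in $E\times\{0\}$.

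The boundedness assumption holds if the solver keeps its tunings in $T$. By (4), it also holds if $\{\tau\mid\max_s g^s(\tau)\le\alpha\}$ is bounded for some $\alpha>0$, as it is for the usual descriptions of boxes and balls.

## 4. The Need for the Two Corrections

**Proposition 1:** The printed conclusion can fail when the data are polynomial, all tunings lie in $T$, Step 2 is exact, and the whole sequence $\{x_i\}$ converges.

**Proof:** Let $x=(u,v)$, $\Omega=\{0\}$, $E=[0,1]$, and

$$f^0=v,\qquad f=u^2+v^2-1,\qquad\phi=-1,\qquad g=\tau^2-1,$$

$$\zeta(x,\varepsilon,\tau)=v+\tau u+(\varepsilon-2v)\tau^2 .$$

Then $\nabla_x\zeta=(\tau,\,1-2\tau^2)$ and $\nabla_\tau\zeta=u+2(\varepsilon-2v)\tau$.

*The run.* Let $v_i=2^{-i-1}$, $\Omega_0=\Omega$, $E_0=\{1\}$, and

$$\alpha_i=9v_i,\qquad\delta_{ij}=\max\{0,v_j-v_i\},\qquad x_i=(0,v_i),\qquad\varepsilon_i=2v_i.$$

Since $\chi(x_i,\varepsilon)=v_i+\min\{0,\varepsilon-2v_i\}$, the point $\varepsilon_i$ is an exact maximizer, with value $v_i$. As $v_j>\delta_{ij}$, the points required by Step 3 form the sets $E_i=\{\varepsilon_0,\dots,\varepsilon_{i-1}\}$, $i\ge1$.

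It remains to choose tables satisfying (4). For $i=0,1$, use the tuning $0$. Then $\psi=v_i$ and $\theta\ge-1-v_i\ge-\alpha_i$.

For $i\ge2$, use the tuning $1$ at $\varepsilon_{i-1}=4v_i$, the tuning $-1$ at $\varepsilon_{i-2}=8v_i$, and $0$ elsewhere. The corresponding values of $\zeta$ are $3v_i$, $7v_i$ and $v_i$, so $\psi=7v_i$. The two special pairs satisfy

$$q(x_i,(4v_i,1),h)\ge-v_i+h_1-h_2,\qquad q(x_i,(8v_i,-1),h)\ge-5v_i-h_1-h_2 .$$

Average these two bounds and $\langle\nabla f^0,h\rangle=h_2$ with weights $\frac14,\frac14,\frac12$. This shows that the maximum in (3) is at least $-\frac32v_i$. Hence $\theta\ge-\frac{17}2v_i\ge-\alpha_i$, and (4) holds.

*The limit.* Here $\hat x=0$ and $\zeta(0,\varepsilon,\tau)=\varepsilon\tau^2$. A single-valued table $Y$ on $E$ with $\psi(0,\Omega,Y)=0$ must consist of the pairs $(\varepsilon,0)$, $\varepsilon>0$, and one pair $(0,t)$ with $|t|\le1$. At all these pairs, $\zeta=\nabla_\tau\zeta=0$.

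Take $h=(-t,-\frac12)$, and $\eta=-\tau$ at each pair. The linearization of $\zeta$ is $-\tau t-\frac12+\tau^2$, which equals $-\frac12$ both for $\tau=0$ and for $\tau=t$. The linearizations of $g$, $f$ and $\phi$ are at most $-1$, and $\langle\nabla f^0,h\rangle=-\frac12$. So $\theta(0,\Omega,Y)\le-\frac12$ for every such table. □

The same data refute Theorem 4 of [1]. Theorem 1 applies to this run because it retains both limit pairs, $(0,1)$ and $(0,-1)$.

**Proposition 2:** If the tunings are unbounded, $\hat x$ can be infeasible, even when $E$ is a single point.

**Proof:** Let $n=1$, $\Omega=E=\{0\}$, $f=\phi=-1$, and

$$f^0=(x-2)^2,\qquad\zeta=x-\tau,\qquad g=(\tau^2-1)e^{-\tau^2}.$$

Then $T=[-1,1]$, and $x$ is feasible exactly when $x\le1$. Take $E_i=E$, $x_i=2$, and a tuning $\tau_i\ge2$ so large that $g(\tau_i)\le\alpha_i$. Then $\psi\le\alpha_i$. Since $\nabla f^0(2)=0$, also $\theta\ge-\psi\ge-\alpha_i$. Thus (4) holds, but $\hat x=2$. □

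## 5. Conclusion

For bounded tunings, feasibility and stationarity both follow by taking limits of the constraints that the algorithm has used. The limits must be taken of the pairs $(\varepsilon,\tau)$, and they need not define $\tau$ as a function of $\varepsilon$. Allowing this corrects Polak's theorem and removes the constructions on which its proof was built.

## APPENDIX: THE NUMBER OF EXTRA TUNINGS

We keep the assumptions of Theorem 1 and evaluate all functions at $\hat x$. Each $a$ in the compact set $\hat A=\{*\}\cup\Omega\cup\hat Y$ stands for a finite list of smooth functions $c^r$: either $f$, or $\phi$, or all the $\zeta^k$ and $g^s$. For a probability vector $\mu$ on this list, let

$$b(a,\mu)\triangleq\sum_r\mu^rc^r-\Big\|\sum_r\mu^r\nabla_\tau c^r\Big\|_1\le0,\qquad p(a,\mu)\triangleq\sum_r\mu^r\nabla_xc^r .$$

Linear programming duality lets us exchange the minimum over $\eta$ with the maximum over $\mu$, so that

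$$q(\hat x,a,h)=\max_\mu\{b(a,\mu)+\langle p(a,\mu),h\rangle\}. \tag{A1}$$

The equation $b=0$ expresses complementary slackness and stationarity in $\tau$. The next result is therefore a condition of F. John type.

**Proposition A1:** There exist $a_1,\dots,a_N\in\hat A$ with $N\le n$, probability vectors $\mu_\ell$ with $b(a_\ell,\mu_\ell)=0$, and $\lambda_0,\dots,\lambda_N\ge0$, not all zero, such that

$$\lambda_0\nabla f^0(\hat x)+\sum_{\ell=1}^N\lambda_\ell\,p(a_\ell,\mu_\ell)=0. \tag{A2}$$

**Proof:** Let $d=\nabla f^0(\hat x)$. If $d=0$, take $N=0$ and $\lambda_0=1$. Otherwise, let $D$ be the compact set consisting of $(0,d)$ and all $(b(a,\mu),p(a,\mu))$, and let $G=\{p\mid(0,p)\in D\}$.

Fix $h$ with $\|h\|_\infty\le1$. By Theorem 1 and (A1), for each $t\in(0,1]$ there is a $(b_t,p_t)\in D$ with $b_t+t\langle p_t,h\rangle\ge0$. Since $b_t\le0$, we have $\langle p_t,h\rangle\ge0$, and $b_t\to0$ as $t\to0$. By compactness, some $p\in G$ satisfies $\langle p,h\rangle\ge0$. As $h$ was arbitrary, $0$ cannot be strictly separated from the compact convex set $\operatorname{co}G$. Hence $0\in\operatorname{co}G$.

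Let $\lambda_0\ge0$ be the largest number with $-\lambda_0d\in\operatorname{co}G$. This is a boundary point of $\operatorname{co}G$, so it is a convex combination of points of $G$ lying in a supporting hyperplane. By Carathéodory's theorem in dimension $n-1$, at most $n$ such points suffice. Absorbing any that equal $d$ into the first term gives (A2). □

**Corollary A1:** Under the assumptions of Theorem 1, (6) holds for a table consisting of a single-valued table on $E$ and at most $n-1$ further pairs. The printed conclusion holds in each of the following cases.

a) $n=1$.

b) Each $\zeta^k(\hat x,\varepsilon,\cdot)$ is strictly convex, and the $g^s$ are convex and all negative at some common point.

**Proof:** Take the pairs among $a_1,\dots,a_N$, and add one pair of $\hat Y$ for each $\varepsilon$ that does not yet occur. By (A1), $q(\hat x,a_\ell,h)\ge\langle p(a_\ell,\mu_\ell),h\rangle$. By (A2), these numbers and $\langle\nabla f^0(\hat x),h\rangle$ cannot all be negative. This proves the first assertion, and a) follows.

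In case b), let $a_\ell=(\varepsilon,\tau)$, and regard $L=\sum_r\mu_\ell^rc^r$ as a function of the tuning. It is convex, and its value and gradient vanish at $\tau$, so $L\ge0$. Since the $g^s$ are negative at a common point, some $\zeta^k$ has positive weight. Thus $L$ is strictly convex, and positive away from $\tau$. Hence $\tau$ is the only feasible tuning for $\varepsilon$, and the table just constructed is single-valued. □

Proposition 1 shows that the bound $n-1$ is attained for $n=2$.
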